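\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{open}{Open Problem}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\CA}{\mathcal A}
\newcommand{\CB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\CD}{\mathcal D}
\newcommand{\CH}{\mathcal H}
\newcommand{\CP}{\mathcal P}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\defn}[1]{\textbf{#1}}

\title{Regularizers Are Not Universal Learners, Even for Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

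\begin{document}
\maketitle

\begin{abstract}
We settle a question of \citet{SSSS10}: whether every learnable problem can be learned by regularized empirical risk minimization. The answer is negative even for linear losses on a simplex. For each $\varepsilon>0$ we construct such a problem which admits online regret $O(\sqrt T\log^2T)$, and hence excess risk $O(\log^2 n/\sqrt n)$. Yet every regularizer has worst-case excess risk at least $1-\varepsilon$ at every sample size, and every instance of Follow-the-Regularized-Leader has worst-case regret at least $(1-\varepsilon)T$. The regularizers may be tailored to the problem, nonconvex, random, and time-varying. In particular, central symmetry cannot be dropped from the known universality theorems for Follow-the-Regularized-Leader. A second learnable problem defeats regularization even when an oracle tunes the regularization weight. The proofs build on the secret-sharing and cycle argument of \citet{JAD25}.
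\end{abstract}

\section{Introduction}

Convex learning has a standard recipe: add a penalty to the loss observed so far, and minimize. With i.i.d.\ data this is \emph{regularized empirical risk minimization}, and with sequential data it is \emph{Follow-the-Regularized-Leader (FTRL)}. Ridge regression, support vector machines, exponential weights, and dual averaging all follow it. If the recipe were universal, then designing a learner for a new convex problem would amount to finding the right penalty.

The penalty is known to be needed. \citet{SSSS10} found bounded Lipschitz convex problems in Hilbert space on which empirical risk minimization (ERM) fails, while a quadratic regularizer succeeds; see also \citet{Feldman16}. They went on to characterize learnability by stability, with regularization as their main example of a mechanism that provides it. Among their closing questions is whether a regularized ERM rule can always learn when learning is possible.

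For convex problems there is good evidence that it can. Suppose that the decision set and the set of loss gradients are both convex and \emph{centrally symmetric}. \citet{SST11} proved that any polynomial bound on the minimax regret is then matched, up to logarithmic factors, by mirror descent with a uniformly convex regularizer. Such a regularizer also serves for FTRL. Under the same symmetry assumption, \citet{GSJ25} compute regularizers with which FTRL has the optimal $\sqrt T$ rate up to a universal constant.

The negative results we know of leave the convex case open. \citet{DFKL20} show that regularizers do not explain the output of stochastic gradient descent, but they do so on problems which a quadratic regularizer learns. \citet{SSK21} defeat every regularizer, using individual losses which are nonconvex and a promise that the population risk is convex. For multiclass classification, \citet{DS14} rule out all proper learners, and \citet{JAD25} rule out, in the transductive model, regularizers which depend on the test point. These last two results concern the choice of a single hypothesis from a discrete class, with no mixing allowed.

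We show that regularization is not universal even for linear losses on a simplex, with no promise on the data. Our problem can be learned online with regret $O(\sqrt T\log^2T)$. For every regularizer, however, there is a distribution on which the best decision has loss near $0$ and the regularized minimizer has expected loss near $1$ (Theorem~\ref{thm:main}). For a fixed horizon $T$, the gap already appears in dimension polynomial in $T$ (Corollary~\ref{cor:finite}). If only statistical learnability is required, then the entire regularization path can be made to fail, so that cross-validation does not help (Theorem~\ref{thm:tuned}).

Our starting point is the method of \citet{JAD25}. They use secret sharing to make a class learnable, and then couple four learning instances so that the right answer for each also fits the training set of the one before. A successful regularizer would have cyclic preferences. Such a cycle is fragile once mixtures are allowed. A learner can break it by mixing into each answer a little of some hypothesis which is good on its own sample and bad on the preceding one. We prevent this with a long chain of samples in which \emph{every} hypothesis that fits one sample also fits the earlier ones. Long chains of this kind ordinarily destroy online learnability. We recover it by offering safe hypotheses at all dyadic scales of the chain, each for a fee. The fees are small enough that an online learner needs only polylogarithmically many of these hypotheses. They are large enough that a regularizer can afford only a small total mass on them, summed over all scales.

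\section{Preliminaries}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $[P]\in\{0,1\}$ for the truth value of a statement $P$. The set of countably supported probability distributions on $\CH$ is $\Delta(\CH)$. A \defn{word} is a sequence of symbols, and $|u|$ is its length. We write $b\preceq u$ if $b$ is a prefix of $u$, and $b\prec u$ if it is a proper prefix. In the latter case, $\nxt(b,u)$ is the symbol of $u$ which immediately follows $b$. An integer $K\ge4$ is fixed throughout, and constants in $O(\cdot)$ may depend on it.

\subsection{Learning Theory}

\begin{definition}
A \defn{linear problem} consists of a set $\CH$ of \defn{experts}, a set $\CZ$ of \defn{examples}, and a loss $\ell\colon\CH\times\CZ\to[0,1]$. A \defn{decision} is a point $p\in\Delta(\CH)$, and its loss is $\ell(p,z)=\sum_hp(h)\ell(h,z)$.
\end{definition}

For a distribution $\CD$ on $\CZ$ and a sample $S=(z_1,\dots,z_n)$, let
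\[
L_\CD(p)=\E_{z\sim\CD}\,\ell(p,z),\qquad L_S(p)=\frac1n\sum_{i=1}^n\ell(p,z_i).
\]
A \defn{learner} $\CA$ maps samples to decisions. Its \defn{excess risk} is $\E_{S\sim\CD^n}L_\CD(\CA(S))-\inf_hL_\CD(h)$. A problem is \defn{learnable} if the excess risk of some learner tends to zero uniformly over all $\CD$.

An \defn{online algorithm} with horizon $T$ chooses each decision $p_\tau$ after seeing $z_1,\dots,z_{\tau-1}$. Its \defn{regret} is
\[
\sum_{\tau=1}^T\ell(p_\tau,z_\tau)-\inf_{h\in\CH}\sum_{\tau=1}^T\ell(h,z_\tau).
\]
It makes no difference whether the algorithm sees $z$ or only the vector $\ell(\cdot,z)$, since it can substitute any example with that vector. If an algorithm has regret at most $R$ on all sequences of length $n$, then the average of its decisions has excess risk at most $R/n$. This is the usual online-to-batch conversion, and follows from $\E\,\ell(p_\tau,z_\tau)=\E\,L_\CD(p_\tau)$.

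\subsection{Regularization}

\begin{definition}\label{def:reg}
A \defn{regularizer} is any function $\psi\colon\Delta(\CH)\to\R\cup\{+\infty\}$ which is finite somewhere. A learner $\CA$ is \defn{regularized} if for each $n\ge1$ there is a regularizer $\psi_n$ such that
\[
\CA(S)\in\argmin_{p\in\Delta(\CH)}\big(L_S(p)+\psi_n(p)\big)\qquad\text{for all }S\in\CZ^n.
\]
We also allow $\CA$ to be drawn at random from such learners, independently of the data. An \defn{FTRL algorithm} plays an arbitrary $p_1$ and then $p_{n+1}=\CA(z_1,\dots,z_n)$, where $\CA$ is a regularized learner which may depend on $T$.
\end{definition}

The dependence of $\psi_n$ on $n$ absorbs any predetermined schedule of learning rates. Random linear regularizers give Follow-the-Perturbed-Leader \citep{KV05}. The definition extends verbatim to other decision sets.

\begin{open}[\citealp{SSSS10}]\label{open}
Can every learnable problem be learned by a regularized ERM rule?
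\end{open}

The question was posed for arbitrary bounded losses, so a linear counterexample answers both it and its restriction to convex problems. Our main theorem uses one property of regularization, known in convex analysis as \emph{cyclic monotonicity} \citep{Rockafellar66}. It is a quantitative way of saying that preferences have no cycles.

\begin{lemma}\label{lem:cycle}
Let $\psi$ be a regularizer, and let $p_i$ minimize $L_{S_i}+\psi$ for $i=0,\dots,r-1$. With indices taken modulo $r$,
\[
\sum_iL_{S_i}(p_i)\le\sum_iL_{S_{i-1}}(p_i).
\]
\end{lemma}
\begin{proof}
Sum the inequalities $L_{S_{i-1}}(p_{i-1})+\psi(p_{i-1})\le L_{S_{i-1}}(p_i)+\psi(p_i)$. The values of $\psi$ at minimizers are finite, and they cancel.
\end{proof}

\subsection{Secret Sharing}

A single share of a one-time pad is compatible with every secret. For this reason, in the class of \citet{JAD25}, a training set can be explained by a hypothesis which played no part in generating it. We use the same effect in the following form. A \defn{pad} is a $d$-element subset of $[Kd]$, and $\CC_d$ is the set of all pads.

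\begin{lemma}\label{lem:pad}
Let $n\le d$. There is a joint distribution of $(x_1,\dots,x_n,C)$ under which the $x_i$ are i.i.d.\ uniform in $[Kd]$, the pad $C$ is uniform in $\CC_d$, and $C$ always contains every $x_i$.
\end{lemma}
\begin{proof}
Draw the $x_i$, and then draw $C$ uniformly from the pads containing them. The law of $C$ is invariant under permutations of $[Kd]$, so it is uniform.
\end{proof}

Such a pad fits the whole sample but only a $1/K$ fraction of fresh points, as in the Cantor class of \citet{DS14}. Our secrets will be words of pads, shared hierarchically: each example discloses a prefix of the word, and the rest of the word is left free.

\section{Advisable Problems}

We first isolate the condition which will make our problem learnable. It asks that a short hint, written in hindsight, allow an online algorithm to keep up with any given expert.

\begin{definition}
A linear problem is \defn{$(B,M)$-advisable} at horizon $T$ if there is a family of at most $2^B$ deterministic online algorithms with the following property. For every sequence $z_1,\dots,z_T$ and every expert $h$, some algorithm in the family has total loss at most $\sum_\tau\ell(h,z_\tau)+M$.
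\end{definition}

The hint can be removed by aggregation, as in the agnostic online learner of \citet{BPS09}.

\begin{proposition}\label{prop:advice}
If a problem is $(B,M)$-advisable at horizon $T$, then some deterministic online algorithm has regret at most $M+\sqrt{TB}$ on every sequence of length $T$.
\end{proposition}
\begin{proof}
Run all algorithms in the family, and play the exponentially weighted average of their decisions. For a convex loss in $[0,1]$ and $m$ forecasters, this average exceeds the total loss of the best forecaster by at most $\sqrt{(T/2)\ln m}$ \citep[Theorem~2.2]{CBL06}.
\end{proof}

Exponential weights is itself a form of FTRL. Here, however, it acts on a simplex of \emph{algorithms}, and the map from that simplex to $\Delta(\CH)$ depends on the data. We will see that no regularizer on $\Delta(\CH)$ can take its place.

\section{Insufficiency of Regularization for Linear Losses}

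In our construction, examples sit at the nodes of a tree whose edges are labeled by pads. An expert sits at a node $u$, and has two ways to do well. It serves all examples in a window of depths starting at $u$, for a fee which grows with the width of the window. It also fits those examples above $u$ which happen to lie in the pads leading to $u$. The first behavior generalizes, while the second merely overfits.

Define the \defn{fee} at scale $j$ by
\[
\delta_j=Kj^2\,2^{-j}.
\]
This sequence decreases to zero for $j\ge4$. Let $j_0$ be the least $j\ge4$ with $\delta_j\le1$. Since $\delta_4=K>1$, we have $\delta_{j_0-1}>1$, and therefore
\begin{equation}\label{eq:j0}
2^{j_0}\le2Kj_0^2.
\end{equation}

\begin{definition}\label{def:block}
Let $d\ge1$ and $J\ge j_0$, and put $N=2^J$ and $w_j=2^{J-j}$. For $j_0\le j\le J$, a \defn{window} of scale $j$ is an interval $\{a,\dots,a+w_j-1\}\subseteq\{0,\dots,N-1\}$ with $a$ divisible by $w_j$. The \defn{block} $\CB_{d,J}$ is the following finite problem.
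\begin{itemize}
\item An example is a pair $(b,x)$, where $b$ is a word over $\CC_d$ with $0\le|b|<N$, and $x\in[Kd]$.
\item An expert is a pair $(I,u)$, where $I$ is a window and $u$ is a word over $\CC_d$ of length $\min I$. Its scale is the scale of $I$. It \defn{covers} $b$ if $u\preceq b$ and $|b|\in I$.
\item The loss of an expert $h=(I,u)$ of scale $j$ is
\begin{equation}\label{eq:loss}
\ell\big(h,(b,x)\big)=
\begin{cases}
\delta_j&\text{if $h$ covers $b$},\\
(|u|-|b|)/N&\text{if $b\prec u$ and $x\in\nxt(b,u)$},\\
1&\text{otherwise.}
\end{cases}
\end{equation}
\end{itemize}
A \defn{union of blocks} takes the disjoint union of their experts and of their examples, with loss $1$ between different blocks. The problem $\CP_K$ is the union of the blocks $\CB_{J,J}$ over all $J\ge j_0$.
\end{definition}

Any two windows are nested or disjoint. Each word $b$ of a block is covered by exactly one expert of each scale.

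We begin with learnability. The window sizes used below shrink as they approach the target, in the manner of a Whitney decomposition.

\begin{lemma}\label{lem:upper}
Let $T\ge2$ and $k=\max(j_0,\lceil\log_2T\rceil)$. Consider a union of blocks $\CB_{d,J}$, each of which has $J\ge k$ or $d\le J$. This problem is $(O(k^4),O(k^3))$-advisable at horizon $T$.
\end{lemma}
\begin{proof}
Write $z_\tau=(b_\tau,x_\tau)$. Each algorithm in our family starts at a fixed expert, and switches experts according to a list of at most $2Kk^3$ instructions. There are two kinds.
\begin{itemize}
\item An \emph{ordinary} instruction is a pair $(\tau,i)\in[T]\times[k]$. After round $\tau$, it switches to the expert of scale $i$ which covers $b_\tau$.
\item A \emph{special} instruction also carries a string of at most $K^2k^3$ bits, read as a word $y$ of pads in the block of $z_\tau$. It switches to the expert of scale $i$ whose word is the concatenation $b_\tau y$. A list has at most one special instruction.
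\end{itemize}
Instructions which name no expert are ignored. Since $T\le2^k$, there are $2^{O(k^4)}$ lists.

Fix a sequence of examples and an expert $h=(I_h,u)$ in a block $\CB_{d,J}$. Let $\kappa=\min(k,J)$. Call an example \emph{relevant} if one of the first two cases of \eqref{eq:loss} applies to it and $h$. On other examples $h$ has loss $1$, so they can be disregarded.

\emph{Step 1: coarsening $h$.} Suppose $h$ has scale greater than $\kappa$, so that $\kappa=k$. Let $h'=(I,v)$, where $I\supseteq I_h$ has scale $k$ and $v\preceq u$ has length $\min I$. Take a relevant example $(b,x)$. If $|b|<|v|$, then the second case of \eqref{eq:loss} applies to both experts, and $h'$ has no larger loss. Otherwise $h'$ covers $b$ and has loss $\delta_k$. Replacing $h$ by $h'$ thus costs at most $\delta_kT\le Kk^2$. From now on $h$ has scale at most $\kappa$, and in particular $w_\kappa$ divides $|u|$.

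\emph{Step 2: partitioning the depths above $u$.} Call a window $I\subseteq\{0,\dots,|u|-1\}$ of scale $i\le\kappa$ \emph{cheap} if
\[
i=\kappa\qquad\text{or}\qquad\delta_i\le(|u|-\max I)/N.
\]
The windows of scale $\kappa$ tile $\{0,\dots,|u|-1\}$, so the maximal cheap windows partition this set.

There are at most $2Ki^2$ maximal cheap windows of scale $i$. For $i=j_0$ this follows from \eqref{eq:j0}. For $i>j_0$, let $I$ be such a window, and let $I'\supset I$ be the window of scale $i-1$ containing it. As $I'$ is not cheap, $|u|-\max I'<\delta_{i-1}N$; this also holds if $I'$ reaches depth $|u|$. Hence
\[
0<|u|-\min I<\delta_{i-1}N+2w_i=\big(2K(i-1)^2+2\big)w_i\le2Ki^2w_i.
\]
Since $\min I$ is a multiple of $w_i$, the bound follows.

Let $\Pi$ consist of the maximal cheap windows together with $I_h$, ordered by depth. Then $\Pi$ partitions $\{0,\dots,\max I_h\}$. At most $k-3$ scales occur among the cheap windows, so $|\Pi|\le2Kk^3$.

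\emph{Step 3: following $u$.} For $I\in\Pi$, let $h_I=(I,v)$, where $v\preceq u$ has length $\min I$. If $(b,x)$ is relevant and $|b|\in I$, then $h_I$ covers $b$. Consider the algorithm which switches to $h_I$ after any relevant example whose window $I\in\Pi$ is deeper than those of all earlier relevant examples. It uses at most $|\Pi|$ ordinary instructions, and the rounds which trigger switches cost at most $|\Pi|$ in total.

In any other relevant round, the algorithm plays some $h_I=(I,v)$ on an example $z=(b,x)$ with $|b|\le\max I$. If $I=I_h$, it is playing $h$. Otherwise $b\prec u$, $x\in\nxt(b,u)$, and $\ell(h,z)=(|u|-|b|)/N$. There are three possibilities.
\begin{enumerate}
\item[(i)] If $|b|<\min I$, then $\ell(h_I,z)=(|v|-|b|)/N\le\ell(h,z)$.
\item[(ii)] If $|b|\in I$ and $I$ has scale $i<\kappa$, then $\ell(h_I,z)=\delta_i\le\ell(h,z)$, because $I$ is cheap.
\item[(iii)] If $|b|\in I$ and $I$ has scale $\kappa$, then $\ell(h_I,z)=\delta_\kappa$.
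\end{enumerate}
If $J\ge k$, rounds of type (iii) cost at most $\delta_kT\le Kk^2$ in total, and we are done.

\emph{Step 4: small blocks.} Now let $J<k$, so that $\kappa=J$ and $d\le J$. Modify the algorithm to switch permanently to $h$ after the first relevant round with $|b_\tau|\ge|u|-KJ^2$. If $|b_\tau|\ge|u|$, an ordinary instruction does this. Otherwise a special instruction supplies the missing pads, of which there are at most $KJ^2$, using $Kd$ bits for each. There is still at most one switch per window of $\Pi$. In every earlier relevant round, $\ell(h,z)>KJ^2/N=\delta_J$, so rounds of type (iii) now cost nothing relative to $h$.
\end{proof}

We turn to the lower bound. For a word $b$ of a block $\CB_{d,J}$, let $\CD_b$ be uniform on $\{b\}\times[Kd]$. The expert $(\{|b|\},b)$ has loss $\delta_J$ on the entire support of $\CD_b$. An expert which does not cover $b$ has loss $1$ outside a single pad. Thus, if a decision $p$ puts mass $m$ on the experts covering $b$, then
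\begin{equation}\label{eq:risk}
L_{\CD_b}(p)\ge(1-m)(1-1/K)\ge1-m-1/K.
\end{equation}

The next lemma shows that $m$ is small on average along a path of the tree. Its hypothesis is the conclusion of Lemma~\ref{lem:cycle}, with some slack that we will use in Corollary~\ref{cor:finite}.

\begin{lemma}\label{lem:path}
Consider a union of blocks containing $\CB_{d,J}$. Let $C_1,\dots,C_N\in\CC_d$. For $0\le t<N$, let $b_t=(C_1,\dots,C_t)$, let $S_t$ be a nonempty sample with entries in $\{b_t\}\times C_{t+1}$, and let $p_t$ be a decision. Suppose that for all $t_0<\dots<t_{r-1}$, with indices modulo $r$,
\begin{equation}\label{eq:slack}
\sum_iL_{S_{t_i}}(p_{t_i})\le\sum_iL_{S_{t_{i-1}}}(p_{t_i})+1.
\end{equation}
Then $\frac1N\sum_{t<N}L_{\CD_{b_t}}(p_t)\ge1-2/K$.
\end{lemma}
\begin{proof}
Fix a scale $j$. Let $h_{j,t}$ be the expert of scale $j$ which covers $b_t$, and put $m_j(t)=p_t(h_{j,t})$. Suppose $s=t-w_j\ge0$. We claim that for every expert $h$, every $z$ in $S_s$, and every $z'$ in $S_t$,
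\begin{equation}\label{eq:step}
\ell(h,z)\le\ell(h,z')+2^{-j}-\delta_j\,[h=h_{j,t}].
\end{equation}
This is immediate for experts of other blocks. For $h=(I,u)$ in $\CB_{d,J}$, note that $(t-s)/N=2^{-j}$, and consider which case of \eqref{eq:loss} determines $\ell(h,z')$.
\begin{itemize}
\item In the third case, $\ell(h,z')=1$ and $h\ne h_{j,t}$, so \eqref{eq:step} holds.
\item In the second case, $b_s\prec b_t\prec u$ and $h\ne h_{j,t}$. As $\nxt(b_s,u)=C_{s+1}$, the second case also applies to $z$. Hence $\ell(h,z)=\ell(h,z')+2^{-j}$.
\item In the first case with $|u|\le s$, the expert covers $b_s$ as well, and its two losses are equal. Moreover $h\ne h_{j,t}$, since a window of scale $j$ cannot contain both $s$ and $t$.
\item In the first case with $|u|>s$, we have $b_s\prec u\preceq b_t$ and $\nxt(b_s,u)=C_{s+1}$. Hence $\ell(h,z)=(|u|-s)/N\le2^{-j}$, while $\ell(h,z')\ge\delta_j[h=h_{j,t}]$.
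\end{itemize}
This proves the claim. Averaging it over $z$, $z'$, and $h\sim p_t$ gives
\begin{equation}\label{eq:edge}
L_{S_{t-w_j}}(p_t)-L_{S_t}(p_t)\le2^{-j}-\delta_jm_j(t).
\end{equation}

Now fix $0\le a<w_j$, and consider the cycle $t_i=a+iw_j$ for $0\le i<2^j$. Inequality \eqref{eq:edge} applies to each $t_i$ with $i\ge1$. For the remaining term, $L_{S_{t_0}}(p_{t_0})\ge\delta_jm_j(t_0)$ gives
\[
L_{S_{t_{2^j-1}}}(p_{t_0})-L_{S_{t_0}}(p_{t_0})\le1-\delta_jm_j(t_0).
\]
By \eqref{eq:slack}, the left sides of these $2^j$ inequalities sum to at least $-1$. Therefore $\delta_j\sum_im_j(t_i)\le3$. Summing over $a$ yields
\[
\frac1N\sum_{t<N}m_j(t)\le\frac{3w_j}{N\delta_j}=\frac3{Kj^2}.
\]
Finally, sum over the scales. Since $\sum_{j\ge4}j^{-2}\le1/3$, the mass which $p_t$ puts on experts covering $b_t$ is at most $1/K$ on average over $t$. The lemma follows from \eqref{eq:risk}.
\end{proof}

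The samples in Lemma~\ref{lem:path} are confined to pads, and so appear atypical. A coupling shows that each of them can nevertheless be distributed exactly as an i.i.d.\ sample.

\begin{theorem}\label{thm:main}
The countable linear problem $\CP_K$ has the following properties.
\begin{enumerate}
\item[(a)] For every $T\ge2$, some online algorithm has regret $O(\sqrt T\log^2T)$ on all sequences. In particular, $\CP_K$ is learnable with excess risk $O(\log^2n/\sqrt n)$.
\item[(b)] For every regularized learner and every $n\ge1$, there is a finitely supported distribution on which the learner has excess risk at least $1-3/K$.
\item[(c)] For every $T$ and every FTRL algorithm, there is a finitely supported distribution such that the expected regret on $T$ i.i.d.\ examples is at least $(1-3/K)T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:upper}, Proposition~\ref{prop:advice}, and online-to-batch conversion.

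For the other parts, consider any block $\CB_{d,J}$ of the problem. Draw a random word $b$ by choosing its length $t$ uniformly from $\{0,\dots,N-1\}$ and then choosing $b$ uniformly from $\CC_d^{\,t}$. We claim that every regularized learner satisfies
\begin{equation}\label{eq:prior}
\E_b\ \E_{S\sim\CD_b^n}\ L_{\CD_b}(\CA(S))\ge1-2/K\qquad\text{for all }1\le n\le d.
\end{equation}
The law of $b$ does not depend on the learner, so we may condition on the learner's randomness.

Independently for each $0\le t<N$, draw $(x_{t,1},\dots,x_{t,n},C_{t+1})$ as in Lemma~\ref{lem:pad}. Put
\[
b_t=(C_1,\dots,C_t),\qquad S_t=\big((b_t,x_{t,i})\big)_{i\in[n]},\qquad p_t=\CA(S_t).
\]
All of the $p_t$ are minimizers for the same regularizer $\psi_n$. By Lemmas~\ref{lem:cycle} and~\ref{lem:path}, every outcome therefore satisfies $\frac1N\sum_tL_{\CD_{b_t}}(p_t)\ge1-2/K$. On the other hand, $b_t$ is uniform in $\CC_d^{\,t}$ and independent of $x_{t,1},\dots,x_{t,n}$. So, conditioned on $b_t$, the sample $S_t$ has law $\CD_{b_t}^n$. Taking expectations proves \eqref{eq:prior}.

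For (b), take $d=J\ge\max(n,j_0)$ large enough that $\delta_J\le1/K$. Each $\CD_b$ has an expert of risk $\delta_J$, so \eqref{eq:prior} provides a word $b$ for which the excess risk is at least $1-3/K$.

For (c), take $d=J\ge\max(T,j_0)$ with $\delta_J\le1/K$. Draw $b$ as above, and then draw $T$ examples i.i.d.\ from $\CD_b$. By \eqref{eq:prior}, the expected loss in each of rounds $2,\dots,T$ is at least $1-2/K$. The same holds in round $1$, since the constant learner $S\mapsto p_1$ is regularized by a function which is finite only at $p_1$. Some expert has loss $\delta_J$ in every round. The expected regret is thus at least $(1-3/K)T$ on average over $b$, and hence for some $b$.
\end{proof}

Taking $K\ge3/\varepsilon$ gives the statement in the abstract, and answers Open Problem~\ref{open}.

\begin{remark}\label{rem:weights}
Inequality \eqref{eq:step} holds for individual examples. The lower bounds therefore persist if $L_S$ in Definition~\ref{def:reg} is replaced by any convex combination of the observed losses, even one whose weights depend on the data. This covers discounting, sliding windows, and optimistic FTRL with the latest loss as its prediction.
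\end{remark}

Each hard distribution lies in a single finite block. For a fixed horizon, a block can also be projected to a space of polynomial dimension.

\begin{corollary}\label{cor:finite}
For every $T\ge2$ there are $m=O(T^6\log T)$, a polytope $W\subset\R^m$, and a finite set of loss vectors $c\in\R^m$ satisfying $|\langle w,c\rangle|\le2$ for $w\in W$, with the following properties. At horizon $T$, some online algorithm has regret $O(\sqrt T\log^2T)$, while every FTRL algorithm on $W$ has worst-case expected regret at least $(1-3/K)T-1$.
\end{corollary}
\begin{proof}
Let $k$ be as in Lemma~\ref{lem:upper}. Use the single block with $d=T$ and with $J\ge k$ least such that $\delta_J\le1/K$. Then $T\le N=O(T)$, and the block has $2^{O(T^2)}$ experts and examples. In a space with one orthonormal basis vector for each expert and each example, define
\[
\alpha_h=e_h+\sum_z(1-\ell(h,z))\,e_z,\qquad\beta_z=e_z+\sum_h(1-\ell(h,z))\,e_h.
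\]
Here the first sum runs over those $z$ for which the second case of \eqref{eq:loss} applies, and the second sum over those $h$ for which the first case applies. Then $\langle\alpha_h,\beta_z\rangle=1-\ell(h,z)$, with $\|\alpha_h\|^2\le1+Nd$ and $\|\beta_z\|^2\le1+J$.

We use the lemma of \citet{JL84} in its inner-product form. Given $M$ vectors and $0<\eta<1/2$, there is a linear map $\Phi$ into $O(\eta^{-2}\log M)$ dimensions which changes each inner product $\langle\alpha,\beta\rangle$ among them by at most $\eta\|\alpha\|\|\beta\|$. Take $\eta^{-2}=4N^2(1+Nd)(1+J)$, which gives $m=O(T^6\log T)$. Let $W$ be the convex hull of the $\Phi\alpha_h$, and let $c_z=-\Phi\beta_z$. Whenever $w=\sum_hp(h)\Phi\alpha_h$,
\[
\big|1+\langle w,c_z\rangle-\ell(p,z)\big|\le\frac1{2N}.
\]
Regrets in the two problems thus differ by at most $T/N\le1$. The upper bound follows from Lemma~\ref{lem:upper} and Proposition~\ref{prop:advice}.

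For the lower bound, fix a representing mixture $p$ for each point of $W$. Regularized minimizers in $W$ satisfy Lemma~\ref{lem:cycle} for the losses $\langle w,c_z\rangle$. Their mixtures then satisfy \eqref{eq:slack}, since each cycle there has at most $N$ terms on either side. The proof of \eqref{eq:prior}, and with it that of Theorem~\ref{thm:main}(c), now applies to these mixtures.
\end{proof}

\section{Tuning the Regularization Weight}

In practice one minimizes $L_S+\lambda\psi$ and selects $\lambda$, and perhaps $\psi$, by validation. This falls outside Definition~\ref{def:reg}. We now show that it is not a universal statistical learner either. The construction keeps only the finest scale of Definition~\ref{def:block}, and makes the tree transfinite.

\begin{definition}
For $d\ge1$, let $\gamma_d=2^{-Kd}$, and consider words over $\CC_d$ whose length is an ordinal below $\omega^2$. The experts are these words $u$. The examples are the pairs $(b,x)$ with $b$ such a word and $x\in[Kd]$. The loss is
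\[
\ell\big(u,(b,x)\big)=
\begin{cases}
\gamma_d&\text{if }u=b,\\
0&\text{if $b\prec u$ and $x\in\nxt(b,u)$},\\
1&\text{otherwise.}
\end{cases}
\]
The problem $\CQ_K$ is the disjoint union of these problems over $d$, with loss $1$ between different values of $d$.
\end{definition}

The words of each length form a countable product of finite sets, which we equip with its Borel structure. As before, $\CD_b$ is uniform on $\{b\}\times[Kd]$.

\begin{theorem}\label{thm:tuned}
The problem $\CQ_K$ is learnable with excess risk $O(\sqrt{\log n/n})$. However, for every $n$ and every finite set $\Psi$ of regularizers, there is a word $b$ with the following property. For every sample $S$ of size $n$ from the support of $\CD_b$, every $\psi\in\Psi$, and every $\lambda>0$, each minimizer $p$ of $L_S+\lambda\psi$ satisfies
\[
L_{\CD_b}(p)-\inf_uL_{\CD_b}(u)\ge1-3/K.
\]
\end{theorem}
\begin{proof}
\emph{Learnability.} Given $2n$ examples, form a list of candidates from the first $n$. Each example $(b,x)$ contributes $b$, and, if $2^{Kd}\le n$, also all extensions of $b$ by one pad. There are at most $n(n+1)$ candidates. Output one with least empirical risk on the other $n$ examples. By Hoeffding's inequality and a union bound, its expected risk is within $O(\sqrt{\log n/n})$ of that of the best candidate.

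Fix an expert $u$. Among the words of the first $n$ examples, let $b^*$ be the longest prefix of $u$. If $b^*=u$ or $2^{Kd}>n$, put $v=b^*$. Otherwise let $v$ be $b^*$ followed by $\nxt(b^*,u)$. If there is no $b^*$, let $v$ be any candidate. Now draw a fresh example $z=(b,x)$.
\begin{itemize}
\item If $b$ is not a prefix of $u$, then $\ell(u,z)=1$.
\item If $b\preceq b^*$, then either $\ell(v,z)=\ell(u,z)$ or $\ell(v,z)=\gamma_d<1/n$.
\item Otherwise, $z$ is the unique one of the $n+1$ examples which carries the longest prefix of $u$. By exchangeability, this has probability at most $1/(n+1)$.
\end{itemize}
Hence $\E\,L_\CD(v)\le L_\CD(u)+2/n$, which proves the first assertion.

\emph{Failure of regularization.} Take $d=n$ and $\gamma=\gamma_d\le1/K$. The expert $b$ has risk $\gamma$ on $\CD_b$, and $L_{\CD_b}(p)\ge1-p(b)-1/K$ as in \eqref{eq:risk}. If the second assertion fails, then every word $b$ has a sample, a regularizer in $\Psi$, a weight, and a minimizer $p$ with $p(b)\ge1/K$.

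Build a path by recursion on $t<\omega^2$. Given $b_t=(C_s)_{s<t}$, choose such $S_t$, $\psi_t$, $\lambda_t$, $p_t$ for $b_t$. Then choose a pad $C_t$ containing the $n$ points of $[Kd]$ which occur in $S_t$. Put $f_t=L_{S_t}(p_t)$ and $\theta=\gamma/(2K)$. An expert with loss below $1$ anywhere on $S_t$ has $b_t$ as a prefix, and so has loss $0$ throughout $S_s$ for each $s<t$. Since the expert $b_t$ has loss $\gamma$ throughout $S_t$,
\begin{equation}\label{eq:ordinal}
L_{S_s}(p_t)\le f_t-\gamma\,p_t(b_t)\le f_t-2\theta\qquad\text{for all }s<t.
\end{equation}

Partition $[0,1]$ into finitely many intervals of length at most $\theta$. Color $t$ by $\psi_t$ and by the interval containing $f_t$. The ordinal $\omega^2$ consists of infinitely many consecutive copies of $\omega$, and in each copy some color occurs infinitely often. Two copies share such a color. We obtain indices
\[
t_0<t_1<t_2<\dots<t_\infty
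\]
of one color. Let $\psi$ be their common regularizer, and put $r_i=\psi(p_{t_i})-\psi(p_{t_0})$, which is finite for all $i\le\infty$.

For $i<i'\le\infty$, compare the minimizer $p_{t_i}$ first with $p_{t_{i'}}$, using \eqref{eq:ordinal}, and then with $p_{t_0}$. This gives
\[
\lambda_{t_i}(r_{i'}-r_i)\ge f_{t_i}-f_{t_{i'}}+2\theta\ge\theta,
\qquad
\lambda_{t_i}r_i\le L_{S_{t_i}}(p_{t_0})-f_{t_i}\le1.
\]
The first inequality shows that $0=r_0<r_1<\dots<r_\infty$. Together, the two give $r_{i+1}-r_i\ge\theta/\lambda_{t_i}\ge\theta r_i$. So $r_i$ grows without bound, contradicting the finiteness of $r_\infty$.
\end{proof}

\section{Challenges in Extending to Adaptive Online Algorithms}

A regularizer which may depend arbitrarily on the data can reproduce any learner, so every impossibility result must restrict that dependence. Two natural families of online algorithms lie outside our results.

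\begin{itemize}
\item \textbf{Adaptive learning rates.} Theorem~\ref{thm:tuned} allows the weight to depend on the data, but its problem is only shown to be statistically learnable. In Theorem~\ref{thm:main}, which does give online learnability, all samples on a cycle must use the same weight so that the penalties cancel. We do not know whether an online learnable problem can defeat FTRL with arbitrary data-dependent learning rates.

\item \textbf{Mirror descent with greedy projections.} Lazy mirror descent with predetermined step sizes is covered by Remark~\ref{rem:weights}. The greedy variant restarts from the projected point in each round. When its projections are active, its iterates need not minimize a fixed penalty plus a weighted loss, and Lemma~\ref{lem:cycle} does not apply. Whether some potential always makes this variant learn, in the absence of symmetry, is not decided here.
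\end{itemize}

\section{Conclusion}

Learnability of a convex problem does not imply that any regularizer learns it. This remains so for linear losses on a simplex, and when the problem admits online regret within logarithmic factors of $\sqrt T$. The obstruction is a cycle of preferences, as in the work of \citet{JAD25}, which we have made robust to mixing and repeated at every scale of a tree. The algorithm which succeeds on our problem first builds candidates from the data and only then aggregates them. It would be interesting to find conditions, weaker than central symmetry, under which that first step can be avoided.

\end{document}
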